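# Minimax Optimal Transfer Learning with Source Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A target regression model can be far from every source model and still be close to a mixture of them. Xiong, Guo and Cai exploited this structure with their GART estimator, at a cost of $L/n$ for $L$ sources and $n$ target observations, and left the optimal rate open. We determine this rate for $k$-sparse linear models. The optimal cost is $k\log(1+L/k)/n$, and it is attained by convex programming from the same source summaries that GART uses. A second estimator also averages the source errors, reducing their contribution by a factor of up to $L$, and tolerates unknown coordinates on which mixing fails. We prove matching lower bounds. They show that unknown source covariances limit the gain from averaging.

*Keywords:* Multi-Source Data; Minimax Rate; High Dimensionality; Aggregation; Debiasing

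## 1 Introduction

When a target population has few labeled observations, accurate estimation depends on what can be borrowed from other populations. Much of the high-dimensional theory requires some sources to be individually close to the target. TransLasso (Li, Cai and Li, 2022) and TransGLM (Tian and Feng, 2023) are the leading examples.

Source mixing asks for less. The target coefficient $\beta^*\in\mathbb R^p$ need only be near $B\gamma^*$, where the columns of $B$ are the $L$ source coefficients and $\gamma^*$ is an unknown probability vector. Let $\alpha$ be the squared approximation error and $\widehat B$ the matrix of source estimates. For $L\ll n$, the main theorem of Xiong, Guo and Cai (2023, Theorem 3) gives, with high probability,

$$
\|\widehat\beta_{\rm GART}-\beta^*\|_2^2\lesssim \tau+\frac Ln+\min\Big\{\frac{\sigma^2k\log p}{n},\ \alpha+\|(B-\widehat B)\gamma^*\|_2^2\Big\}. \tag{1}
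$$

Here $k$ is the sparsity, $\sigma^2$ the noise level and $\tau$ a tolerance. For $k$-sparse sources of size $N$, their bound on the last term is $\sigma^2k\log p/N$, however many sources share the weight. They raise four questions: whether $L/n$ can be reduced, whether source samples can be pooled, whether mixing on only part of the coordinates can be exploited, and what the sharp lower bound is.

Related work treats parts of this problem. Lin, Zhao, Wang and Wang (2024) allow a linear combination of well-conditioned sources plus a sparse residual. Their bound contains $L/n$ and the sum of all source errors. Their lower bound also contains $L/n$, over a class with no separate sparsity constraint on the target. Mansour et al. (2021) use target labels to select among source mixtures for general losses. Xiong, Guo and Cai (2026) use variance-aware weights for low-dimensional model updates. Blanchard, Fermanian and Marienwald (2024) and Chakraborty and Maity (2026) study adaptive pooling without sparsity. To our knowledge, the minimax rate for sparse source mixing was not known.

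### 1.1 Our results and contributions

Write $D=k\log(1+p/k)$. Let $N_l$ be the size of source $l$, and let $N=\min_lN_l$.

Theorem 1 replaces $L/n$ in (1) by $k\log(1+L/k)/n$ for a $k$-sparse target. It accepts arbitrary source estimates and places no restriction on $L$. The bound (1) improves on target-only estimation only if $L\ll k\log p$. The new term is negligible relative to the target-only rate whenever $\log(1+L/k)\ll\log(1+p/k)$.

Theorem 2 also replaces the source error by

$$
\sigma^2D\sum_{l=1}^L\frac{\gamma_l^2}{N_l}+\sigma^2\frac{D^2}{N^2},
$$

where the second term is absent if the source covariances are known. It further allows mixing to fail on an unknown set of coordinates.

Theorem 3 proves that each term is necessary. On the source-mixing class with unrestricted weights, the minimax rate is

$$
\min\Big\{\frac{\sigma^2D}{n},\ \alpha+\frac{\sigma^2k\log(1+L/k)}{n}+\frac{\sigma^2D}{N}\Big\}. \tag{2}
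$$

### 1.2 Notations

Let $[p]=\{1,\dots,p\}$, and let $\Delta_L$ be the probability simplex in $\mathbb R^L$. The vector $x_S=I_Sx$ agrees with $x$ on $S$ and vanishes elsewhere. The map $H_s$ keeps the $s$ entries of largest magnitude. Let $\mathcal U_s$ be the set of $s$-sparse vectors of Euclidean norm at most one, and put

$$
\|x\|_{(s)}=\max_{u\in\mathcal U_s}u^\top x=\|H_sx\|_2,\qquad \|M\|_{(s)}=\max_{u,u'\in\mathcal U_s}u^\top Mu'.
$$

For an orthogonal projection $P$, write $P^\perp=I-P$. Define

$$
\psi_s(d)=s\log(1+d/s),\qquad \psi_0(d)=0,
$$

so that $D=\psi_k(p)$. This function increases in both arguments and is subadditive in $d$. For integers $s,d\ge1$,

$$
\max\{\log(1+d),\,(s\wedge d)\log2\}\le\psi_s(d)\le d,
$$

and $\log\binom ds\le3\psi_s(d)$ if $s\le d$. All constants, including those in $\lesssim$ and $\asymp$, depend only on the constant $K$ of Assumption 1.

## 2 Source mixing: model definition and parameter space

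We observe independent samples, each i.i.d., from

$$
Y=X^\top\beta^*+\epsilon\quad(\text{target, size }n),\qquad Y=X^\top b^{(l)}+\epsilon\quad(\text{source }l\text{, size }N_l).
$$

Put $B=[b^{(1)},\dots,b^{(L)}]$. Covariate distributions may differ between populations. We write $\Sigma_l=\mathbb E[XX^\top]$ in source $l$ and call it the source covariance.

The sampling variance of a mixture is measured by

$$
v(\gamma)=\sum_{l=1}^L\gamma_l^2/N_l .
$$

On $\Delta_L$ it ranges from $1/\sum_lN_l$ to $1/N$.

Let $\Theta_1(\alpha,r,v)$ be the class of distributions that satisfy the assumptions of Section 4.1 and admit $\gamma\in\Delta_L$ and $J\subset[p]$ with

$$
\|(\beta^*-B\gamma)_{J^c}\|_2^2\le\alpha,\qquad |J|\le r,\qquad v(\gamma)\le v .
$$

Let $\Theta_0(\alpha,r,v)$ be the subclass in which every $\Sigma_l=I$. The choice $r=0$, $v=1/N$ is the mixing condition behind (1). That paper measures $\alpha$ in the norm of the target covariance, which changes it by at most a constant factor.

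## 3 Estimation of the target model

Split the target sample into two halves. The first produces candidates, and the second selects one. The tuning constants $A_1,A_2$ below are sufficiently large and depend only on $K$. Ties are broken by a fixed measurable rule.

### 3.1 A projected estimating equation

Given data $(\mathbf X,\mathbf Y)$ of size $n'$, an orthogonal projection $P$, a vector $z$ and an integer $s\in[p]$, define

$$
\widehat\theta(P,z,s)\in\arg\min_\theta\Big\{\frac{\|\theta\|_1}{\sqrt s}+100K^2F(\theta)\Big\}, \tag{3}
$$

where

$$
F(\theta)=\|P\mathbf X^\top(\mathbf Y-\mathbf X\theta)/n'\|_{(s)}+\|P^\perp\theta-z\|_{(s)} .
$$

Unless stated otherwise, the data are the first target half. The target score is used only along the range of $P$, while $z$ is a source-based guess for $P^\perp\beta^*$. The program is convex, and its norms are evaluated by sorting. It is a variant of the Dantzig selector (Candès and Tao, 2007). Chatterjee, Chen and Banerjee (2014) used the same norm in that setting.

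Given candidates $\theta_j$ and weights $\omega_j$ with $\sum_je^{-\omega_j}\le1$, we select a minimizer of

$$
n_2^{-1}\|\mathbf Y_2-\mathbf X_2\theta_j\|_2^2+A_1\sigma^2\omega_j/n, \tag{4}
$$

where $(\mathbf X_2,\mathbf Y_2)$ is the second half and $n_2$ its size. The weighting follows Barron, Birgé and Massart (1999).

### 3.2 The span estimator

Let $P$ project onto the column span of $\widehat B$. Let $\bar s$ be the largest $s\in[p]$ with $\psi_s(p)\le c_0n$, for a small constant $c_0$, and put $\mathcal G=[L\wedge\bar s]\cup\{\bar s\}$. Let $\check\beta$ be any benchmark estimator that does not use the second target half.

The estimator $\widehat\beta_{\rm span}$ applies (4) to $\check\beta$, with weight $\log2$, and to $\widehat\theta(P,0,s)$ for $s\in\mathcal G$, each with weight $\log(2|\mathcal G|)$. It solves at most $L+1$ convex programs and does not use $k$.

### 3.3 The pooled estimator

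This estimator uses $k$. If $L>p$, it returns $\widehat\theta(I,0,k)$. Assume from now on that $L\le p$.

Split source $l$ into folds $0,1,2,3$, each of size at least $N_l/5$. On fold 0 compute the pilot $\widehat b^{(l)}=H_k\widehat\theta(I,0,k)$. For fold $f\ge1$, with data $(\mathbf X,\mathbf Y)$ of size $N'$, and a $p\times p$ matrix $Q$, estimate $Qb^{(l)}$ by

$$
Z_f^{(l)}(Q)=Q\widehat b^{(l)}+G(\mathbf Y-\mathbf X\widehat b^{(l)})/N'. \tag{5}
$$

If the source covariances are known, take $G=Q\Sigma_l^{-1}\mathbf X^\top$. Otherwise choose $G$, as a function of $(\mathbf X,Q)$, to satisfy

$$
\|GG^\top/N'\|_{(k)}\le A_2,\qquad \|G\mathbf X/N'-Q\|_{(k)}\le A_2\sqrt{D/N'}, \tag{6}
$$

and take $G=0$ if this is infeasible. This is debiasing in the manner of Zhang and Zhang (2014) and Javanmard and Montanari (2014). Lee et al. (2017) averaged debiased estimators of a common coefficient, and Xiong, Guo and Cai (2023) suggested debiasing for source mixing.

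Put $m=k\wedge L$ and

$$
v_i=\frac{2^i\psi_k(L)}{nD},\qquad \rho_i=\min\{\sqrt{Lv_i},\,N^{-1/2}\},\qquad \Gamma_i=\{\gamma\in\Delta_L:v(\gamma)\le v_i\}.
$$

The index $i$ runs from $0$ to the first value with $v_i\ge1/n$. For each $i$ with $\Gamma_i\neq\emptyset$, carry out three steps.

**Step 1 (screen coordinates).** If $\rho_i^2\le mv_i$, set $S=[p]$. Otherwise let $S$ index the $\min(2kL,p)$ largest of the scores

$$
T_j=\max_{\gamma\in\Gamma_i}\Big|\sum_l\gamma_l\,[Z^{(l)}_1(I)]_j\Big| .
$$

**Step 2 (build subspaces).** Set $\widetilde b^{(l)}=H_k(I_SZ_2^{(l)}(I))$. For every $J\subset[p]$ with $|J|\le k$, let $P$ project onto the span of $\widetilde b^{(1)},\dots,\widetilde b^{(L)}$ and the coordinate vectors $\{e_j:j\in J\}$. Put $Q=P^\perp I_S$.

**Step 3 (fill in the complement).** For every nonnegative integer vector $a\in\mathbb Z^L$ with $\|a\|_1\le m$, set

$$
\gamma^a_l=\frac{\rho_i\sqrt{N_l}\,a_l}{m},\qquad z=I_S\sum_l\gamma_l^aZ_3^{(l)}(Q).
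$$

Form the candidate $\widehat\theta(P,z,k)$, with weight

$$
\omega_{i,J,a}=(i+|J|+3)\log2+\log\binom p{|J|}+\log\binom{L+m}m. \tag{7}
$$

Add the candidate $\widehat\theta(I,0,k)$ with weight $\log 2$, so that $\sum e^{-\omega}\le1$. Applying (4) gives $\widehat\beta_{\rm pool}$.

The grid in Step 3 can be coarse because $Q$ removes most of each source vector. The large part of the mixture lies in the range of $P$, where the target data estimate it.

## 4 Theoretical analysis

### 4.1 Model assumptions

**Assumption 1.** There are known constants $K\ge4$ and $\sigma>0$ such that, in every population, $\mathbb E[XX^\top]$ has eigenvalues in $[1/K,K]$, $\mathbb E\exp\{(u^\top X)^2/K^2\}\le2$ for all unit vectors $u$, and $\mathbb E[e^{\lambda\epsilon}\mid X]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

**Assumption 2.** The vectors $\beta^*,b^{(1)},\dots,b^{(L)}$ are $k$-sparse, $N\ge n$, and $D\le c_0n$ for a sufficiently small constant $c_0$.

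The supports may differ and the source vectors may be collinear. No separation between useful and useless sources is required.

### 4.2 Theoretical properties

The first result needs no model for the sources and no exact sparsity.

**Theorem 1.** *Suppose that the target satisfies Assumption 1 and that $\log(1+p)\le c_0n$. Let $\widehat B$ be any $p\times L$ matrix independent of the target sample. For $1\le t\le c_0n$, with probability at least $1-8e^{-t}$,*

$$
\|\widehat\beta_{\rm span}-\beta^*\|_2^2\lesssim\frac{\sigma^2t}n+\min\Big\{\|\check\beta-\beta^*\|_2^2,\ \min_{s\in[\bar s]}\Big[\frac{\sigma^2\psi_s(L)}n+\frac{\|\beta^*-H_s\beta^*\|_1^2}s\Big]+\min_{\gamma\in\mathbb R^L}\|\beta^*-\widehat B\gamma\|_2^2\Big\}.
$$

With GART as the benchmark, the order of (1) is retained, including under the capped-$\ell_1$ sparsity used for that bound. For $k$-sparse $\beta^*$ with $D\le c_0n$, the choice $s=k$ bounds the second entry of the outer minimum by a constant times

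$$
\frac{\sigma^2k\log(1+L/k)}n+\alpha+\|(B-\widehat B)\gamma^*\|_2^2 .
$$

The gain comes from using sparsity inside the source span. Coordinate $j$ of the projected score has variance at most of order $\sigma^2P_{jj}/n$, and $\sum_jP_{jj}\le L$. Its largest coordinates therefore behave as if the dimension were $L$.

For the next results, let $\iota=0$ if the source covariances are known and $\iota=1$ otherwise. The target covariance is always unknown.

**Theorem 2.** *Under Assumptions 1 and 2, for $1\le t\le D$, with probability at least $1-Ce^{-t}$,*

$$
\|\widehat\beta_{\rm pool}-\beta^*\|_2^2\lesssim\frac{\sigma^2t}n+\min\Big\{\frac{\sigma^2D}n,\ \min_{\gamma\in\Delta_L,\,J\subset[p]}R(\gamma,J)\Big\},
$$

*where*

$$
R(\gamma,J)=\|(\beta^*-B\gamma)_{J^c}\|_2^2+\sigma^2\Big\{\frac{\psi_k(L)+\psi_{|J|}(p)}n+D\,v(\gamma)+\iota\frac{D^2}{N^2}\Big\}.
$$

The minimum over $J$ covers several notions of similarity at once.

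**Corollary 1.** *Put $\lambda^2=\sigma^2\log(1+p)/n$ and $\delta=\beta^*-B\gamma$. In Theorem 2, $\min_JR(\gamma,J)$ may be replaced by*

$$
\min\{\|\delta\|_2^2,\ \lambda\|\delta\|_1,\ \lambda^2\|\delta\|_0\}+\sigma^2\Big\{\frac{\psi_k(L)}n+D\,v(\gamma)+\iota\frac{D^2}{N^2}\Big\}.
$$

Define the minimax risk of a class $\Theta$ by

$$
\mathfrak R(\Theta)=\inf\Big\{x:\ \inf_{\widehat\beta}\sup_\Theta\mathbb P(\|\widehat\beta-\beta^*\|_2^2>x)\le1/5\Big\},
$$

where $\widehat\beta$ may use all target and source observations.

**Theorem 3.** *Let $p$ exceed a sufficiently large constant. Let $L\ge2$, $N\ge n$, $D\le c_0n$, $\alpha\ge0$, $0\le r\le p$ and $1/\sum_lN_l<v\le1/N$. Then*

$$
\mathfrak R(\Theta_\iota(\alpha,r,v))\asymp\min\Big\{\frac{\sigma^2D}n,\ \alpha+\sigma^2\Big[\frac{\psi_k(L)+\psi_r(p)}n+Dv+\iota\frac{D^2}{N^2}\Big]\Big\}
$$

*in each of the following cases:*

1. *$\iota=0$;*
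2. *$\iota=1$ and $v\ge D/N^2$;*
3. *$\iota=1$, all $N_l=N$, and $2\le k\le p^{1/3}$.*

*The estimator $\widehat\beta_{\rm pool}$ attains this rate without knowing $\alpha$, $r$ or $v$.*

**Corollary 2.** *Under the conditions of Theorem 3, the minimax rate over $\Theta_1(\alpha,0,1/N)$ is (2). It is attained by $\widehat\beta_{\rm span}$, with the pilots as columns of $\widehat B$ and with $\check\beta=\widehat\theta(I,0,k)$.*

### 4.3 Comparison to GART and TransLasso

Two examples with $\sigma=1$ and $\alpha=r=0$ show the size of the improvement. First let $k$ be bounded, $L\asymp\log p$, and the sources very large. Then (1) is of order $\log p/n$, while the minimax rate is $\log\log p/n$.

Next let $N_l=n$, $p=n^3$, $D\asymp n^{0.9}$, $L\asymp n^{0.2}$ and $v=2/(Ln)$. The GART guarantee is $n^{-0.1}$, the target-only rate. The minimax rate is $n^{-0.2}$ with unknown source covariances and $n^{-0.3}$ with known ones.

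For TransLasso, suppose that the sources in an unknown set $\mathcal A$ lie within $\ell_1$-distance $h$ of $\beta^*$. Taking $\gamma_l\propto N_l$ on $\mathcal A$ in Corollary 1 gives the terms

$$
\frac{\sigma^2D}{\sum_{l\in\mathcal A}N_l}+\min\{h^2,\lambda h\}
$$

familiar from its rate. Theorem 3 shows that two differences must remain on the larger mixing class. The selection cost is $\psi_k(L)/n$ rather than $\log L/n$, and unknown source covariances add $D^2/N^2$. Thus no estimator matches the TransLasso rate under general source mixing. We do not claim to improve TransLasso on its own class.

## 5 Discussion

Rate (2) is attained by convex programming. The pooled estimator, in contrast, searches over $J$ and $a$, and (6) is a combinatorial constraint. We do not know whether its rate can be reached in polynomial time. It also uses the sparsity bound $k$.

The necessity of $D^2/N^2$, when it exceeds $Dv$, is proved only in case 3 of Theorem 3. Our class, like that of GART, does not bound the size of the source coefficients, and such a bound could lower the selection cost. Finally, our results concern the observed target. They do not address GART's other aim, robustness to future populations.

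# Supplementary Materials

## A Proofs

Sections A.1–A.3 prove the theorems, and Section A.4 proves the lemmas and corollaries. We use three standard facts.

**(F1)** Put $[u]_s=\|u\|_2+\|u\|_1/\sqrt s$. Sorting the entries of $u$ into blocks of size $s$ writes $u$ as a sum of $s$-sparse vectors whose norms add to at most $[u]_s$. Hence

$$
|u^\top x|\le[u]_s\|x\|_{(s)},\qquad |u^\top Mu|\le[u]_s^2\|M\|_{(s)} .
$$

**(F2)** In $\mathbb R^d$, taking a $1/2$-net on each support gives $\mathcal N\subset\mathcal U_s$ with $\log|\mathcal N|\le6\psi_s(d)$ and $\mathcal U_s\subset2\,\mathrm{conv}(\mathcal N)$.

**(F3)** If $\zeta_j$ are independent and centered, with sub-exponential norms at most $\kappa$, then

$$
\mathbb P\Big(\Big|\sum_jy_j\zeta_j\Big|>C\kappa(\|y\|_2\sqrt x+\|y\|_\infty x)\Big)\le2e^{-x}.
$$

The sub-exponential norm of a product is at most the product of the sub-Gaussian norms (Vershynin, 2018, Theorem 2.8.2 and Lemma 2.7.7).

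For a sample of size $n'$ satisfying Assumption 1, put $\Sigma=\mathbb E[XX^\top]$ and $\widehat\Sigma=\mathbf X^\top\mathbf X/n'$. Let $M,M'$ be fixed and $\psi_s(p)+x\le n'$. By (F2) and (F3), with probability at least $1-2e^{-x}$,

$$
\|M(\widehat\Sigma-\Sigma)M'\|_{(s)}\lesssim\|M\|_{\rm op}\|M'\|_{\rm op}\sqrt{(\psi_s(p)+x)/n'}. \tag{8}
$$

### A.1 Proof of Theorem 1

In Lemmas 1 and 2, $\mathbf Y=\mathbf X\beta+\boldsymbol\epsilon$ is a sample of size $n'$ satisfying Assumption 1, and $P$ is a fixed orthogonal projection of rank at most $d$. We assume $t\ge1$ and $\psi_s(p)+t\le c_1n'$ for a small constant $c_1$. The constant $c_0$ is chosen small relative to $c_1$.

**Lemma 1.** *With probability at least $1-2e^{-t}$,*

$$
\|P\mathbf X^\top\boldsymbol\epsilon/n'\|_{(s)}^2\lesssim\sigma^2(\psi_s(d)+t)/n'.
$$

**Lemma 2.** *With probability at least $1-4e^{-t}$, for all $z$,*

$$
\|\widehat\theta(P,z,s)-\beta\|_2^2\lesssim\frac{\sigma^2(\psi_s(d)+t)}{n'}+\|P^\perp\beta-z\|_{(s)}^2+\frac{\|\beta-H_s\beta\|_1^2}s .
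$$

**Lemma 3.** *Suppose that the candidates are independent of the second target half and that $\max_j\omega_j+t\le c_1n$. With probability at least $1-4e^{-t}$, the output $\widehat\beta$ of (4) satisfies*

$$
\|\widehat\beta-\beta^*\|_2^2\lesssim\min_j\{\|\theta_j-\beta^*\|_2^2+\sigma^2(\omega_j+t)/n\}.
$$

Condition on $\widehat B$. Apply Lemma 2 to each $s\in\mathcal G$, with $d=L$, $z=0$ and $t+\log|\mathcal G|$ in place of $t$. This is allowed because $\log|\mathcal G|\le\log p\le c_0n$. We have

$$
\|P^\perp\beta^*\|_{(s)}\le\min_\gamma\|\beta^*-\widehat B\gamma\|_2,\qquad \log(2|\mathcal G|)\le2\psi_s(L).
$$

Lemma 3 now gives the theorem with the minimum taken over $s\in\mathcal G$. For $L<s\le\bar s$, use the candidate $\bar s$. Its tail term is no larger, and $\psi_{\bar s}(L)\le L\le\psi_s(L)/\log2$. ∎

### A.2 Proof of Theorem 2

By Lemma 2, $\widehat\theta(I,0,k)$ has squared error $\lesssim\sigma^2(D+t)/n$. If $L>p$, then $\psi_k(L)\ge D$ and we are done. Assume $L\le p$, so that $\log L\le D$.

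Since $i\le2^i\lesssim nDv_i$ and $v_i\le2/n$, the weights (7) satisfy

$$
\omega_{i,J,a}\lesssim nDv_i+\psi_{|J|}(p)+\psi_k(L)\lesssim D. \tag{9}
$$

Thus Lemma 3 applies. Fix a deterministic minimizer $(\gamma,J)$ of $R$. We may assume $|J|\le k$, since otherwise $\psi_{|J|}(p)\ge D$. Put

$$
\delta=\beta^*-B\gamma,\qquad \bar R=R(\gamma,J)+\sigma^2t/n .
$$

Let $i$ be the first index with $v_i\ge v(\gamma)$. It exists because $v(\gamma)\le1/n$, and

$$
\sigma^2Dv_i\le2\sigma^2Dv(\gamma)+\sigma^2\psi_k(L)/n\lesssim\bar R. \tag{10}
$$

By (9), (10) and Lemma 3, it suffices to find one $a$ for which the candidate $(i,J,a)$ has squared error $\lesssim\bar R$.

Write $\rho,S,P,Q$ for the objects attached to $(i,J)$. Call $\rho^2>mv_i$ the *screening case*. In that case the definition of $\rho$ forces

$$
m=k<L,\qquad v_i<\rho^2/m\le1/(kn). \tag{11}
$$

Put $\Lambda=\psi_k(|S|)+\log L+t\le3D$. We claim that

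$$
\sigma^2(v_i+\rho^2/m)\Lambda\lesssim\bar R. \tag{12}
$$

Inequality (10) handles $v_i$, and also handles $\rho^2/m$ outside the screening case. In the screening case, $\psi_k(|S|)\le k\log(1+2L)$. Then (11) gives $\rho^2\Lambda/m\lesssim(\psi_k(L)+t)/n$, which proves (12).

Since $b^{(l)}$ is $k$-sparse, applying $H_k$ at most doubles the distance to it. Lemma 2 at level $2D$ and a union bound therefore give, with probability at least $1-4e^{-D}$,

$$
\|\widehat b^{(l)}-b^{(l)}\|_2^2\lesssim\sigma^2D/N_l\quad\text{for all }l. \tag{13}
$$

**Lemma 4.** *Fix pilots satisfying (13), a fold $f\ge1$, and $Q$ with $\|Q\|_{\rm op}\le1$. One can write $Z_f^{(l)}(Q)=Qb^{(l)}+\mu_l+\xi_l$ so that the following holds. On an event $\mathcal E$ of probability at least $1-4e^{-D}$,*

$$
\|\mu_l\|_{(k)}\le C\iota\sigma D/N_l\quad\text{for all }l.
$$

*Moreover, for fixed $u\in\mathcal U_k$, $y\in\mathbb R^L$ and $0<x\le n$,*

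$$
\mathbb P\Big(\mathcal E\cap\Big\{\Big|\sum_ly_l\sqrt{N_l}\,u^\top\xi_l\Big|>C\sigma\|y\|_2\sqrt x\Big\}\Big)\le2e^{-x}. \tag{14}
$$

In each step below we condition on the earlier folds, and $\mu_l,\xi_l$ refer to the current fold. Each step fails with probability at most $Ce^{-t}$. All uses of (14) have $x\le CD\le n$.

**Step 1: screening loses little.** We show that

$$
\|\beta^*_{S^c\setminus J}\|_2^2\lesssim\bar R. \tag{15}
$$

Only the screening case with $|S|=2kL<p$ needs proof. Let $q=\lceil1/(nv_i)\rceil$, so that $k\le q\le2/(nv_i)$ by (11). Because $v_i\ge v_0$,

$$
\psi_q(L)\le q\,\psi_k(L)/k\le2D/k .
$$

Put $g_j=(\sqrt{N_l}\,\xi_{l,j})_{l\le L}$. Apply (14) with $u=e_j$ and with $y$ in the net (F2) for $\mathcal U_q\subset\mathbb R^L$. Using $\log p\le D/k+\log k$, we obtain

$$
\max_j\|g_j\|_{(q)}^2\lesssim\sigma^2(D/k+\log k+t).
$$

For $\gamma'\in\Gamma_i$, the vector $w'=(\gamma'_l/\sqrt{N_l})_l$ has $\|w'\|_2\le\sqrt{v_i}$ and $\|w'\|_1\le n^{-1/2}$. Hence $[w']_q\le2\sqrt{v_i}$. Define

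$$
\nu=\max_j\max_{\gamma'\in\Gamma_i}\Big|\sum_l\gamma'_l\xi_{l,j}\Big| .
$$

By (F1), (10) and (11),

$$
k\nu^2\lesssim\sigma^2\{Dv_i+(\log L+t)/n\}\lesssim\bar R .
$$

Let $\bar\mu=\max_l\|\mu_l\|_{(k)}$, so that $\bar\mu^2\lesssim\bar R$. Let $U$ be the union of the supports of all $b^{(l)}$ and all $H_k\mu_l$. Then $|U|\le2kL$, and $T_{j'}\le\nu+\bar\mu/\sqrt k$ for $j'\notin U$.

If $j\notin S$, the set $S\cup\{j\}$ contains some $j'\notin U$, and $T_j\le T_{j'}$. Since $\gamma\in\Gamma_i$,

$$
\Big|\Big(B\gamma+\sum_l\gamma_l\mu_l\Big)_j\Big|\le2\nu+\bar\mu/\sqrt k\qquad(j\notin S).
$$

Thus $\|(B\gamma)_{S^c}\|_{(k)}\le2\sqrt k\,\nu+2\bar\mu$. As $\beta^*$ is $k$-sparse,

$$
\|\beta^*_{S^c\setminus J}\|_2\le\|\delta_{J^c}\|_2+\|(B\gamma)_{S^c}\|_{(k)},
$$

which proves (15).

**Step 2: a coarse weight vector suffices.** For $k$-sparse $b$ and any $x$,

$$
\|H_kx-b\|_2\le3\|x-b\|_{(k)} .
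$$

To see this, let $T\supset\mathrm{supp}(b)$ have size $k$, and let $T'$ be the set kept by $H_k$. The left side is at most

$$
\|(x-b)_{T'}\|_2+\|(x-b)_{T\setminus T'}\|_2+\|x_{T\setminus T'}\|_2,
$$

and $\|x_{T\setminus T'}\|_2\le\|x_{T'\setminus T}\|_2=\|(x-b)_{T'\setminus T}\|_2$.

Now $Qb^{(l)}=P^\perp(b_S^{(l)}-\widetilde b^{(l)})$, so $\|Qb^{(l)}\|_2\le3\|I_S(\mu_l+\xi_l)\|_{(k)}$. Lemma 4, a net on $S$ and a union bound over $l$ give

$$
\max_lN_l\|Qb^{(l)}\|_2^2\lesssim\sigma^2(\Lambda+\iota D^2/N). \tag{16}
$$

We use Maurey's sampling argument (Pisier, 1981). Put $w_l=\gamma_l/\sqrt{N_l}$, so that $\|w\|_2^2\le v_i$ and $\|w\|_1\le\rho$. Make $m$ independent draws, each equal to $l$ with probability $w_l/\rho$ and empty with the remaining probability. Let $a$ be the vector of counts and $w^a=\rho a/m$. Then $\mathbb Ew^a=w$, and

$$
\mathbb E\|w^a\|_2^2\le v_i+\frac{\rho^2}m,\qquad \mathbb E\|QB(\gamma^a-\gamma)\|_2^2\le\frac{\rho^2}m\max_lN_l\|Qb^{(l)}\|_2^2 .
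$$

By Markov's inequality, some $a$ satisfies both bounds within a factor of three. Fix such an $a$, which depends only on folds 0–2. By (12), (16) and $\rho^2\le1/N$,

$$
\sigma^2\|w^a\|_2^2\Lambda\lesssim\bar R,\qquad\|QB(\gamma^a-\gamma)\|_2^2\lesssim\bar R. \tag{17}
$$

**Step 3: the vector $z$ is accurate.** The range of $P$ consists of vectors supported on $S\cup J$, and it contains every vector supported on $J$. Hence $I_SQ=Q$, and

$$
P^\perp\beta^*-z=P^\perp(\beta^*_{S^c\setminus J}+\delta_{S\setminus J})+QB(\gamma-\gamma^a)-I_S\sum_l\gamma_l^a\mu_l-I_S\sum_l\gamma_l^a\xi_l .
$$

The first two terms have squared norm $\lesssim\bar R$, by (15) and (17). The third has $(k)$-norm at most

$$
C\iota\sigma D\|w^a\|_1/\sqrt N\le C\iota\sigma D/N .
$$

For the fourth, apply (14) with $y=w^a$ and a net on $S$. Its squared $(k)$-norm is $\lesssim\sigma^2\|w^a\|_2^2\Lambda\lesssim\bar R$. Therefore $\|P^\perp\beta^*-z\|_{(k)}^2\lesssim\bar R$.

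Finally, $P$ is independent of the target sample and has rank at most $L+|J|$. Also,

$$
\psi_k(L+|J|)\le\psi_k(L)+|J|\lesssim\psi_k(L)+\psi_{|J|}(p).
$$

Lemma 2 gives $\|\widehat\theta(P,z,k)-\beta^*\|_2^2\lesssim\bar R$, as required. ∎

### A.3 Proof of Theorem 3

The upper bound is Theorem 2 with $t$ a large constant. This choice satisfies $t\le D$ for large $p$, and $t/n\lesssim\min\{D,\psi_k(L)\}/n$. For the lower bound we use the following form of Fano's method.

**Lemma 5.** *There is an absolute constant $c_2>0$ with the following property. Let $s\ge1$ and $1\le d\le p$. For each $s$-sparse unit vector $u$ supported on $[d]$, let $\mathbb P_u$ be a mixture of laws in $\Theta$ that all have $\beta^*=hu$. If some law $\mathbb P_0$ satisfies $\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le c_2\psi_s(d)$ for all such $u$, then $\mathfrak R(\Theta)\ge h^2/8$.*

Since $\min\{x,\sum_jy_j\}\le\sum_j\min\{x,y_j\}$, we may treat the five terms separately. In (a)–(d), all designs are $N(0,I)$ and all errors are $N(0,\sigma^2)$. Unless specified, $\mathbb P_0$ has all coefficients zero.

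**(a) Approximation error.** Take $B=0$, $(s,d)=(k,p)$ and $h^2=\min\{\alpha,c_2\sigma^2D/n\}$. The divergence is $nh^2/(2\sigma^2)$, so Lemma 5 applies.

**(b) Exceptional coordinates.** For $r\ge1$, take $B=0$, $(s,d)=(r\wedge k,p)$ and $J=\mathrm{supp}(u)$. Lemma 5 applies with $h^2=c_2\sigma^2\min\{\psi_r(p),D\}/n$.

**(c) Unknown weights.** Let $d=\lfloor L/2\rfloor\wedge p$ and $\gamma^0_l=N_l/\sum_{l'}N_{l'}$, so that $v(\gamma^0)<v$. For $j\le d$, put

$$
b^{(2j-1)}=Me_j/\gamma^0_{2j-1},\qquad b^{(2j)}=-Me_j/\gamma^0_{2j},
$$

and set the other source coefficients to zero. Then $B\gamma^0=0$. Moving weight $\eta$ from source $2j$ to source $2j-1$ changes only coordinate $j$ of $B\gamma$, by $M\eta(1/\gamma^0_{2j-1}+1/\gamma^0_{2j})$.

For $M$ large, every $hu$ with $u$ a unit vector supported on $[d]$ therefore equals $B\gamma$ for some $\gamma\in\Delta_L$ with $v(\gamma)\le v$. Let $\mathbb P_0$ have these same sources and target coefficient zero. Lemma 5 applies with $s=k$ and $h^2=c_2\sigma^2\psi_k(d)/n$. By subadditivity, $\psi_k(d)\ge\min\{\psi_k(L)/3,D\}$.

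**(d) Source variance.** By continuity, some $\gamma\in\Delta_L$ has $v(\gamma)=v$. Set $b^{(l)}=\gamma_l\beta^*/(N_lv)$, so that $B\gamma=\beta^*=hu$. The divergence is

$$
\frac{(n+1/v)h^2}{2\sigma^2}\le\frac{h^2}{v\sigma^2}.
$$

Lemma 5 applies with $(s,d)=(k,p)$ and $h^2=c_2\sigma^2Dv$.

These four bounds prove cases 1 and 2. Case 3 needs one more.

**(e) Unknown source covariances.** We adapt the hidden covariance perturbation used by Cai and Guo (2017). Here the perturbations cancel in pairs, so that the mixture remains exactly sparse.

Put $s=\lfloor k/2\rfloor$, $d=\lfloor p/2\rfloor$ and $q=\lfloor p/(2s)\rfloor\ge p^{2/3}/2$. Then $s\log q\asymp\psi_s(d)\asymp D$ and $s\log q\le D$. If $L>q^{3/4}$, then $L/k\ge p^{1/6}/2$. In that case $\psi_k(L)\gtrsim D$ and (c) suffices. Assume $L\le q^{3/4}$, and set

$$
\vartheta^2=\frac{s\log q}{32N}\le\frac1{32}.
$$

Choose $s$ disjoint blocks of size $q$ outside $[d]$. Let $\zeta$ be a random unit vector with one uniformly placed entry $s^{-1/2}$ in each block. For $(g,\eta)\sim N(0,I_{p+1})$, let $\mathbb Q_{u,\zeta}$ be the law of

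$$
X=g+\vartheta\zeta(\eta-u^\top g),\qquad Y=\sigma\sqrt{1+\vartheta^2}\,\eta .
$$

The covariance of $X$ is $I-\vartheta(\zeta u^\top+u\zeta^\top)+2\vartheta^2\zeta\zeta^\top$, whose eigenvalues lie in $[1/2,2]$. We have $(\zeta+\vartheta u)^\top X=\zeta^\top g+\vartheta\eta$. The component of $X$ orthogonal to $\zeta$ is independent of $(\zeta^\top g,\eta)$. It follows that

$$
Y\mid X\sim N(X^\top b,\sigma^2),\qquad b=\frac{\sigma(\vartheta\zeta+\vartheta^2u)}{\sqrt{1+\vartheta^2}} .
$$

Thus Assumption 1 holds and $b$ is $k$-sparse. The same is true with $-\zeta$ in place of $\zeta$.

Draw independent copies $\zeta_j$. Give sources $2j-1$ and $2j$ the laws $\mathbb Q_{u,\zeta_j}$ and $\mathbb Q_{u,-\zeta_j}$. An unpaired source has coefficient zero and a standard Gaussian design. The uniform weights have $v(\gamma)=1/(LN)<v$, and they give

$$
B\gamma=hu,\qquad h=\frac{2\lfloor L/2\rfloor}L\cdot\frac{\sigma\vartheta^2}{\sqrt{1+\vartheta^2}}\asymp\frac{\sigma D}N .
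$$

Give the target the coefficient $hu$, a standard Gaussian design and $N(0,\sigma^2)$ errors. This defines the mixture $\mathbb P_u$. Under $\mathbb P_0$, the target coefficient is zero, and the paired sources have $(X,\eta)\sim N(0,I_{p+1})$ with the same scaling of $Y$. An unpaired source is unchanged.

Put $W=\eta-u^\top X$. Under $\mathbb P_0$ it is $N(0,2)$ and independent of the coordinates outside $[d]$. The likelihood ratio of one observation is $\ell_\zeta=\exp(\vartheta W\zeta^\top X-\vartheta^2W^2/2)$. Hence

$$
\mathbb E_0[\ell_\zeta\ell_{\zeta'}]=\mathbb E\exp(\vartheta^2W^2\zeta^\top\zeta')=(1-4\vartheta^2\zeta^\top\zeta')^{-1/2}\le\exp(4\vartheta^2\zeta^\top\zeta').
$$

The same formula holds for $(-\zeta,-\zeta')$. For independent $\zeta,\zeta'$, the variable $s\zeta^\top\zeta'$ is $\mathrm{Bin}(s,1/q)$. For the $2N$ observations of one pair, therefore,

$$
1+\chi^2\le\mathbb E\exp(8N\vartheta^2\zeta^\top\zeta')=\Big(1+\frac{q^{1/4}-1}q\Big)^s\le\exp(sq^{-3/4}).
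$$

Use $\mathrm{KL}\le\log(1+\chi^2)$ and add over the independent pairs and the target:

$$
\mathrm{KL}(\mathbb P_u\|\mathbb P_0)\le Lsq^{-3/4}+n\vartheta^4\le s+c_0D\le c_2\psi_s(d).
$$

The last inequality holds for large $p$ and small $c_0$. Lemma 5 gives $\mathfrak R\gtrsim\sigma^2D^2/N^2$. ∎

### A.4 Proofs of lemmas and corollaries

#### Proof of Lemma 1

We may assume $1\le d\le p$. Put $w=\mathbf X^\top\boldsymbol\epsilon/n'$ and $\phi(x)=\sqrt{x/n'}+x/n'$. Let $P_V$ project onto a fixed subspace $V$ of dimension at most $q$. By (F3) and a net of size $5^q$,

$$
\mathbb P\{\|P_Vw\|_2>C\sigma\phi(2q+x)\}\le2e^{-x}. \tag{18}
$$

This settles the case $d\le s$, since then $d\lesssim\psi_s(d)$.

Let $d>s$. We sample coordinates by leverage, a device from randomized linear algebra (Drineas, Mahoney and Muthukrishnan, 2006). Put $\pi_j=P_{jj}=\|Pe_j\|_2^2\le1$, so that $\sum_j\pi_j\le d$. Coordinates with $\pi_j=0$ contribute nothing and are discarded. Put $\ell_j=\log\{d/(s\pi_j)\}>0$. Summing over all sets $T$ of remaining coordinates,

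$$
\sum_T\exp\Big(-\sum_{j\in T}\ell_j\Big)=\prod_j(1+s\pi_j/d)\le e^s .
$$

Let $V_T=\mathrm{span}\{Pe_j:j\in T\}$. By (18) and a union bound, with probability at least $1-2e^{-t}$, every $T$ satisfies

$$
\|P_{V_T}w\|_2\le C\sigma\phi(x_T),\qquad x_T=s+t+\sum_{j\in T}(2+\ell_j).
$$

Work on this event and fix $u\in\mathcal U_s$. Form $T$ by keeping each $j\in\mathrm{supp}(u)$ independently with probability $\pi_j$, and put

$$
y=\sum_{j\in T}(u_j/\pi_j)Pe_j\in V_T .
$$

Then $\mathbb E_Ty=Pu$, and $\mathbb E_T\|y\|_2^2=\|Pu\|_2^2+\sum_ju_j^2(1-\pi_j)\le2$. By Cauchy–Schwarz,

$$
u^\top Pw=\mathbb E_T[y^\top w]\lesssim\sigma\{\mathbb E_T\phi(x_T)^2\}^{1/2}\lesssim\sigma\phi\big((\mathbb E_Tx_T^2)^{1/2}\big).
$$

Let $A=2+\log(d/s)$. For $c\in\{1,2\}$, the function $e^{-x}(A+x)^c$ decreases on $x\ge0$. Taking $x=\log(1/\pi_j)$ gives $\pi_j(2+\ell_j)^c\le A^c$. The sum in $x_T$ thus has mean at most $sA$ and variance at most $sA^2$. Consequently,

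$$
(\mathbb E_Tx_T^2)^{1/2}\le s+t+2sA\lesssim\psi_s(d)+t\le n'.
$$

The resulting bound holds for every $u\in\mathcal U_s$, which proves the lemma. ∎

#### Proof of Lemma 2

By (8), for small $c_1$, we have $\eta:=\|P(\widehat\Sigma-\Sigma)\|_{(s)}\le1/(64K)$ with probability at least $1-2e^{-t}$. Work on this event. Put $u=\widehat\theta-\beta$ and $\bar F=F(\widehat\theta)+F(\beta)$. The triangle inequality gives

$$
\|P\widehat\Sigma u\|_{(s)}+\|P^\perp u\|_{(s)}\le\bar F .
$$

Moreover,

$$
u^\top P\Sigma u\ge\tfrac12u^\top\Sigma u-\tfrac12(P^\perp u)^\top\Sigma P^\perp u\ge\frac{\|u\|_2^2}{2K}-K\,u^\top P^\perp u .
$$

Combining these with (F1),

$$
\frac{\|u\|_2^2}{2K}\le K\bar F[u]_s+\eta[u]_s^2. \tag{19}
$$

Splitting the coordinates according to the support of $H_s\beta$ shows that

$$
\|\widehat\theta\|_1-\|\beta\|_1\ge\|u\|_1-2\sqrt s\|u\|_2-2\|\beta-H_s\beta\|_1 .
$$

Optimality in (3) then yields

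$$
\frac{\|u\|_1}{\sqrt s}+100K^2\bar F\le2\|u\|_2+E,\qquad E=200K^2F(\beta)+\frac{2\|\beta-H_s\beta\|_1}{\sqrt s}.
$$

Suppose that $\|u\|_2>E$. Then $[u]_s\le4\|u\|_2$ and $\bar F\le3\|u\|_2/(100K^2)$. Inequality (19) would give $1/2\le12/100+1/4$, which is false. Hence $\|u\|_2\le E$. Finally,

$$
F(\beta)=\|P\mathbf X^\top\boldsymbol\epsilon/n'\|_{(s)}+\|P^\perp\beta-z\|_{(s)},
$$

and Lemma 1 bounds the first term. ∎

#### Proof of Lemma 3

Condition on the candidates. Put $u_j=\theta_j-\beta^*$ and $x_j=\omega_j+t$. By (F3) and a union bound, with probability at least $1-4e^{-t}$, every $j$ satisfies

$$
\frac{\|u_j\|_2^2}{2K}\le\frac{\|\mathbf X_2u_j\|_2^2}{n_2}\le2K\|u_j\|_2^2,\qquad\frac{|u_j^\top\mathbf X_2^\top\boldsymbol\epsilon_2|}{n_2}\le C\sigma\|u_j\|_2\sqrt{x_j/n}.
$$

Let $\mathcal L_j=(\|\mathbf Y_2-\mathbf X_2\theta_j\|_2^2-\|\boldsymbol\epsilon_2\|_2^2)/n_2$. For some constant $C'$,

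$$
\frac{\|u_j\|_2^2}{4K}-\frac{C'\sigma^2x_j}n\le\mathcal L_j\le3K\|u_j\|_2^2+\frac{C'\sigma^2x_j}n .
$$

Rule (4) minimizes $\mathcal L_j+A_1\sigma^2\omega_j/n$. Take $A_1\ge C'$. Apply the lower bound to the selected index and the upper bound to any competitor. ∎

#### Proof of Lemma 4

From (5),

$$
Z_f^{(l)}(Q)-Qb^{(l)}=(Q-G\mathbf X/N')(\widehat b^{(l)}-b^{(l)})+G\boldsymbol\epsilon/N'. \tag{20}
$$

Suppose $\iota=1$, and let $\mu_l,\xi_l$ be the two terms on the right. The matrix $G_0=Q\Sigma_l^{-1}\mathbf X^\top$ satisfies

$$
G_0\mathbf X/N'-Q=Q\Sigma_l^{-1}(\widehat\Sigma-\Sigma_l),\qquad G_0G_0^\top/N'=Q\Sigma_l^{-1}\widehat\Sigma\Sigma_l^{-1}Q^\top .
$$

By (8) with $x=2D$ and $A_2$ large, it satisfies (6) with probability at least $1-4e^{-2D}$. Let $\mathcal E$ be the event that (6) is feasible for all $L\le e^D$ sources. This event depends only on the designs.

On $\mathcal E$, the bound on $\mu_l$ follows from (6) and (13), because $\widehat b^{(l)}-b^{(l)}$ is $2k$-sparse. Given designs in $\mathcal E$, the sum in (14) is sub-Gaussian with variance proxy at most $5A_2\sigma^2\|y\|_2^2$. This proves (14).

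Suppose $\iota=0$. Let $\mathcal E$ be the whole space, $\mu_l=0$, and $\xi_l$ the whole of (20). Then $u^\top\xi_l$ is an average of independent copies of

$$
u^\top Q\Sigma_l^{-1}\{X\epsilon-(XX^\top-\Sigma_l)(\widehat b^{(l)}-b^{(l)})\}.
$$

This variable is centered, and by (13) its sub-exponential norm is $\lesssim\sigma$. Fact (F3) gives the deviation $C\sigma(\|y\|_2\sqrt x+\|y\|_\infty x/\sqrt N)$. Since $x\le n\le N$, (14) follows. ∎

#### Proof of Lemma 5

We use the sparse Varshamov–Gilbert lemma (Rigollet and Hütter, 2023, Lemma 4.14). For $1\le s'\le d/8$, it provides $M$ binary vectors of weight $s'$, at mutual Hamming distance at least $s'/2$, with $\log M\ge(s'/8)\log(1+d/(2s'))$.

If $d\ge8$, take $s'=s\wedge\lfloor d/8\rfloor$ and normalize these vectors. If $d<8$, take $\pm e_1$. In both cases we obtain $M\ge2$ unit vectors that are $s$-sparse and $2^{-1/2}$-separated, with $\log M\gtrsim\psi_s(d)$.

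Choose $c_2$ so that all divergences are at most $0.1\log M$. Any test among these laws then has average error at least $1/4$. This follows from Fano's inequality if $M\ge3$, and from Pinsker's inequality and the triangle inequality if $M=2$. An estimate with squared error below $h^2/8$ identifies $u$. So every estimator has squared error at least $h^2/8$ with probability at least $1/4$ under some component of some $\mathbb P_u$. ∎

#### Proof of Corollary 1

Take $J=\{j:|\delta_j|>\lambda\}$. Since $\psi_{|J|}(p)\le|J|\log(1+p)$,

$$
\|\delta_{J^c}\|_2^2+\sigma^2\psi_{|J|}(p)/n\le\sum_j\min(\delta_j^2,\lambda^2).
$$

The sum is bounded by each of the three stated quantities. ∎

#### Proof of Corollary 2

Since $D\le N$, the value $v=1/N$ falls under case 2 of Theorem 3, and the rate there reduces to (2). If $L>p$, the benchmark attains (2) by Lemma 2. If $L\le p$, then (13) gives $\|(\widehat B-B)\gamma\|_2^2\lesssim\sigma^2D/N$ for all $\gamma\in\Delta_L$. In both cases, Theorem 1 with $s=k$ and a large constant $t$ completes the proof. ∎
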